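# The Signal Strength Needed to Prevent Underfitting in All-Subsets Regression with Diverging Penalties

Claude

*Autonomous unpublished manuscript*

**Summary.** A criterion such as BIC is expected to pick up irrelevant regressors when many are available, but not to lose strong relevant ones. We ask how strong these must be in the least favourable fixed design. There are $p\le n$ regressors, of which $s$ are relevant, the errors are i.i.d., and least squares with a penalty $h\to\infty$ per regressor is minimized over all subsets. Let $\lambda$ be the smallest noncentrality parameter of a relevant regressor in the full model. Apart from a boundary case, underfitting is asymptotically excluded for all designs and all error laws of finite variance if and only if $\liminf\lambda/(hs)>1$ and $\liminf\lambda/p>0$. For standardized errors with regularly varying tails of index $r>2$, the critical value of $\lambda$ has exact order $hs+pE(\varepsilon_1^2-h)_+$. For normal errors we determine it up to a factor $h$, under growth conditions on $s$ and $p$. For BIC with normal errors, a correct full model, $p=n^u$ and $s=n^v$ ($0<v\le u<1$), the critical exponent of $\lambda$ is $\max\{v,u-1/2\}$.

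*AMS subject classifications:* Primary 62J05; secondary 62F07.

*Key words:* Model selection, underfitting, sure screening, BIC, heavy tails.

## 1 Introduction

Suppose that we observe

$$y=\mu+\varepsilon\in\mathbb R^n,\tag{1.1}$$

where $\mu$ is unknown and the components of $\varepsilon$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Their law does not depend on $n$. The regressors are the columns of a nonrandom $n\times p_n$ matrix $G$ of rank $p_n$. Every subset $m$ of $m_1=\{1,\dots,p_n\}$ is a candidate model. We write $V_m$ for the span of its columns, $P_m$ for the projection onto $V_m$, and $P=P_{m_1}$.

We use the terminology of Droge (2003). The *pseudo-true model* $m_0$ is the support of the vector $\beta$ with $G\beta=P\mu$, and we assume $s_n=|m_0|\ge1$. The *pseudo-adequate* models form the set $M_0=\{m:m\supseteq m_0\}$. The bias of the full model and the separation of the wrong models are

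$$\delta_n=\frac1n\|\mu-P\mu\|^2,\qquad \delta_n^*=\min_{m\notin M_0}\frac1n\|(P-P_m)\mu\|^2 .$$

A *canonical procedure* selects a minimizer $\hat m$ of

$$\|y-P_my\|^2+h_n\sigma^2|m|.\tag{1.2}$$

It *underfits* if $\hat m\notin M_0$. It is *$M_0$-consistent* if the probability of underfitting tends to zero.

For a general class $M_n$ of candidates, Theorem 2.1 of Droge (2003) gives $M_0$-consistency under

$$\max\{|M_n\setminus M_0|,\ p_nh_n,\ p_n\}=o(n\delta_n^*).\tag{1.3}$$

For nested candidates, his Corollary 2.1 needs only $s_n\max\{h_n,1\}=o(n\delta_n^*)$, a condition in which the irrelevant regressors play no part. When all subsets compete, (1.3) requires $n\delta_n^*$ to outgrow $2^{p_n}$. One might suspect that this dependence on $p_n$ is entirely an artefact of the proof, because $\delta_n^*$ already allows for all that the other regressors can do to imitate a missing one.

We show that for $h_n\to\infty$ the dependence can be reduced to a linear one, and no further. Its coefficient is governed by the tail of the error law at the level of the penalty. The main work is the lower bound. We construct designs in which the irrelevant regressors fit the noise much better after some relevant regressors have been removed.

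Section 2 treats canonical procedures. Section 3 transfers the results to criteria that estimate the variance, including BIC, and Section 4 discusses earlier work. The proofs are collected in the appendix.

## 2 Underfitting by canonical procedures

### 2.1 Notions and preliminary results

Throughout, $h_n\to\infty$ and $1\le s_n\le p_n\le n$. Let $\phi_j$ be a unit vector in $V_{m_1}$ orthogonal to all columns except the $j$-th. Then $\phi_j^Ty/\sigma$ is the usual statistic for testing $\beta_j=0$ in the full model, and

$$n\delta_n^*=\min_{j\in m_0}(\phi_j^T\mu)^2 .\tag{2.1}$$

**Definition.** Given the error law and numbers $\lambda_n>0$, the *worst-case underfitting probability* $\pi_n$ is the supremum of $P(\hat m\notin M_0)$ over all $G$ and $\mu$ with $|m_0|=s_n$ and $n\delta_n^*\ge\lambda_n\sigma^2$.

Our results hold for any rule of breaking ties. The error law enters through

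$$\bar F(x)=P(\varepsilon_1^2/\sigma^2>x),\qquad T(x)=E(\varepsilon_1^2/\sigma^2-x)_+ .$$

Let $W$ be the span of $P\mu$ and the $\phi_j$, $j\in m_0$, so that $\dim W\le s_n+1$. Writing $P_V$ for the projection onto a subspace $V$, put

$$\Pi_m=P_{V_m+W}-P_W,\qquad \psi(h)=\max_m\{\|\Pi_m\varepsilon\|^2/\sigma^2-h|m|\}.$$

All our sufficient conditions follow from two lemmas.

**Lemma 2.1** *If a minimizer of (1.2) with penalty $h>0$ underfits, then*

$$\sqrt{n\delta_n^*}\le\sigma\sqrt{hs_n+\psi(h)}+2\|P_W\varepsilon\| .$$

*Here $h$ may depend on the data.*

We say that the errors have *tail index $r$* if $P(|\varepsilon_1|>x)$ is regularly varying at infinity with exponent $-r$. Student's law with $r$ degrees of freedom is an example.

**Lemma 2.2** *As $h\to\infty$, uniformly in $n$, $G$ and $\mu$, the ratio $E\psi(h)/p_n$ tends to zero. It is $O(T(h))$ if the errors have tail index $r>2$, and $O(hT(h))$ if they are normal.*

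### 2.2 Conditions for $M_0$-consistency

The first theorem says what replaces (1.3) when only a finite variance is assumed.

**Theorem 2.1**

*(i) If $\liminf\lambda_n/(h_ns_n)>1$ and $\liminf\lambda_n/p_n>0$, then $\pi_n\to0$ for every error law.*

*(ii) If $\liminf\lambda_n/(h_ns_n)<1$, then $\limsup\pi_n=1$ for every error law.*

*(iii) If $\liminf\lambda_n/p_n=0$, then there is a symmetric error law for which $\limsup\pi_n>0$. If also $s_n\to\infty$, there is one for which $\limsup\pi_n=1$.*

The only case left undecided has $\liminf\lambda_n/(h_ns_n)=1$. Part (iii) applies even to a single relevant regressor.

For a given error law, the relevant quantity is

$$\Lambda_n=h_ns_n+p_nT(h_n).\tag{2.2}$$

**Theorem 2.2** *Let the errors have tail index $r>2$.*

*(i) We have $\pi_n=O(\Lambda_n/\lambda_n)$. In particular, $\pi_n\to0$ if $\lambda_n/\Lambda_n\to\infty$.*

*(ii) If $\lambda_n/\Lambda_n\to0$, then $\liminf\pi_n>0$.*

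*(iii) There is a constant $c=c(r)>0$ such that $\pi_n\to1$ whenever $s_n\to\infty$ and $\lambda_n\le c\Lambda_n$.*

For Student errors the threshold is therefore of order $h_ns_n+p_nh_n^{1-r/2}$. For normal errors we have $T(h)\asymp h^{-1/2}e^{-h/2}$, and the following holds.

**Theorem 2.3** *Let the errors be normal.*

*(i) We have $\pi_n=O\big(\{h_ns_n+h_np_nT(h_n)\}/\lambda_n\big)$.*

*(ii) There is an absolute constant $c>0$ such that $\pi_n\to1$ whenever $s_n\to\infty$, $p_nT(h_n)\ge h_n^3$ and $\lambda_n\le c\Lambda_n$.*

These two bounds differ by a factor $h_n$ in the second term, and we do not close this gap. Wherever $s_n\to\infty$ is assumed, the divergence may be arbitrarily slow.

### 2.3 The unfavourable designs

The term $h_ns_n$ in (2.2) is the price of including $m_0$. The other term comes from the next proposition. To cover Theorem 2.1 as well, we require a polynomial tail only near the given penalties: for some $\alpha>1$ and every $x\ge1/4$,

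$$\frac{\bar F(xh_n)}{\bar F(h_n)}\to x^{-\alpha},\qquad \frac{T(xh_n)}{h_n\bar F(h_n)}\to\frac{x^{1-\alpha}}{\alpha-1}.\tag{2.3}$$

By Karamata's theorem (Bingham et al., 1987), tail index $r>2$ implies (2.3) with $\alpha=r/2$.

**Proposition 2.1** *Suppose that $p_nT(h_n)\ge h_ns_n$. Assume either (2.3), or normal errors with $p_nT(h_n)\ge h_n^3$. There is a constant $c>0$, depending only on $\alpha$ in the first case and absolute in the second, with the following property. For large $n$ one can choose $G$ and $\mu$ with $\delta_n=0$, $|m_0|=s_n$ and $n\delta_n^*\ge c\sigma^2p_nT(h_n)$ such that:*

*(i) If $s_n\to\infty$, then $P(\hat m\notin M_0)\to1$. This remains true when $h_n$ in (1.2) is replaced by a data-dependent penalty $\hat h_n$ with*

$$(\hat h_n/h_n-1)\,p_n\bar F(h_n)=o_P(s_n).\tag{2.4}$$

*(ii) If (2.3) holds, $s_n$ is constant and $p_nT(h_n)/h_n\to\infty$, then $\liminf P(\hat m\notin M_0)>0$.*

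The idea is as follows. Omitting relevant regressors leaves a fixed shift in the data, which the other regressors must absorb. We divide the irrelevant regressors into orthogonal blocks. A block contains about $3K/2$ errors large enough to be worth fitting, where $K$ is a large constant.

Each column can fit one error, but it also carries a very large auxiliary component. These components cancel one another only in wasteful ways: within small cells of observations, or in sets of at least $2K$ columns. Suitable sets of $K$ or more columns, however, cancel the shift. The shift therefore lets a block fit almost exactly the errors worth fitting.

Summed over the blocks, this advantage has order $p_nT(h_n)$, and it pays for a bias of the same order. A model containing $m_0$ can produce any multiple of the shift at will. So we must also tune the design until the best multiple is, very nearly, the one produced by omission.

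**Remark.** The designs are extremely collinear and the constants $c$ are small. The failure is nevertheless caused by the procedure, not by a lack of information. With normal errors and $p_n\to\infty$, the rule that keeps $j$ when $(\phi_j^Ty)^2>3\sigma^2\ln p_n$ recovers $m_0$ with probability tending to one, in every design, once $\lambda_n\ge13\ln p_n$. This follows from (2.1) and the union bound.

## 3 Application to criteria with unknown variance

Let $RSS(m)=n^{-1}\|y-P_my\|^2$ and $\hat\sigma^2=nRSS(m_1)/(n-p_n)$. We consider

$$GIC(m)=\ln RSS(m)+h_n\frac{|m|}n,\qquad GC_p(m)=RSS(m)+h_n\frac{|m|}n\hat\sigma^2 .$$

With $h_n=\ln n$, the first is the BIC of Schwarz (1978). In this section $\pi_n$ refers to the minimizer of either criterion, and the supremum is restricted to correct full models, that is, to $\delta_n=0$.

**Theorem 3.1** *Let $h_n\to\infty$ and $h_np_n=o(n)$. In both of the following cases $\pi_n\to1$ if $\lambda_n\le h_ns_n/2$, and there is a constant $c>0$ for which the further statements hold.*

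*(i) Let the errors have tail index $r>4$, and let $p_n=O(\sqrt n)$. Then $\pi_n\to0$ if $\lambda_n/\Lambda_n\to\infty$. If $s_n\to\infty$ and $\lambda_n\le c\Lambda_n$, then $\pi_n\to1$.*

*(ii) Let the errors be normal, and let $h_n=\ln n$. Then $\pi_n\to0$ if*

$$s_n\ln n+p_n\sqrt{(\ln n)/n}=o(\lambda_n).$$

*If $s_n\to\infty$, $p_n\ge\sqrt n(\ln n)^4$ and $\lambda_n\le cp_n/\sqrt{n\ln n}$, then $\pi_n\to1$.*

On a polynomial scale the logarithmic gap disappears, and the theorem gives the following at once.

**Corollary 3.1** *Consider BIC with a correct full model, $p_n=\lfloor n^u\rfloor$, $s_n=\lfloor n^v\rfloor$ and $\lambda_n=n^w$, where $0<v\le u<1$. Put $w^*=\max\{v,u-1/2\}$ for normal errors. Put $w^*=u$ for errors with tail index $r>4$, assuming in this case $u\le1/2$. Then $\pi_n\to0$ if $w>w^*$, and $\pi_n\to1$ if $w<w^*$.*

For instance, take normal errors and $n^{0.9}$ regressors, of which $n^{0.01}$ are relevant. In some designs every relevant regressor has a full-model test statistic of order at least $n^{0.19}$, and yet BIC omits one of them with probability tending to one.

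## 4 Some related work

The closest source is Droge (2003), whose question and framework we have adopted. His Theorem 2.1 allows arbitrary candidate classes, bounded penalties and errors that are not identically distributed. We treat all subsets, diverging penalties and i.i.d. errors, and obtain conditions that are also necessary. For fixed $p_n$, the absence of underfitting goes back to Nishii (1984).

In the later literature, $M_0$-consistency is called sure screening (Fan and Lv, 2008). Guo, Zhu and Fan (2020, Theorem 2.3) prove it for the best subset of a prescribed size under sub-Gaussian errors. They require the squared bias of each wrong model to exceed a multiple of $\sigma^2\ln p_n$ for every irrelevant regressor that it contains. Their necessary condition concerns subsets of the true size and is of order $\ln p_n$. Conditions for exact recovery are also given by Wainwright (2009), Roy, Tewari and Zhu (2023), and Gao and Aragam (2025). These results do not show that the signal needed by a given criterion must grow linearly in the number of irrelevant regressors. We know of no published lower bound of that kind for diverging penalties.

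Chen and Chen (2008) pointed out that BIC is liable to overfit once $p_n$ exceeds $\sqrt n$. Kim, Kwon and Choi (2012) gave larger penalties that restore consistency, also under moment conditions. Corollary 3.1 shows that the boundary $\sqrt n$ matters for underfitting too. That a diverging penalty can reject a large true model was noted by Stone (1979), and the term $h_ns_n$ expresses this familiar effect. Bai, Fujikoshi and Hu (2018) find a related effect when there are many responses.

Berk et al. (2013) showed that the noise in the test statistic of one regressor can reach order $\sqrt{p_n}$ across submodels; see also Bachoc, Blanchard and Neuvial (2018). There the submodel may be chosen adversarially, whereas here it has to minimize (1.2).

Our upper bounds use standard tools. The exponential sum over models is familiar from Birgé and Massart (2001), and Baraud (2000) developed model selection bounds under moment assumptions. We also use the Gaussian linearization of quadratic forms, as in Hsu, Kakade and Zhang (2012), and a logarithmic gain in the sub-Gaussian constant of the kind found by Kearns and Saul (1998).

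## Appendix: Proofs

We put $\sigma=1$ and usually drop the index $n$. All arguments apply equally along subsequences. The letter $C$ denotes constants independent of $n$, and $e_i$ denotes a coordinate vector.

**Proof of Lemma 2.1.** Let $H=V_{\hat m}+W$. Since $P\mu\in H\subseteq V_{m_1}$,

$$\|(P-P_{\hat m})y\|^2=\|(P_H-P_{\hat m})y\|^2+\|P\varepsilon\|^2-\|P_H\varepsilon\|^2 .\tag{A1}$$

Also $\|(P-P_{m_0})y\|^2\le\|P\varepsilon\|^2$. Comparing $\hat m$ with $m_0$ gives

$$\|(P_H-P_{\hat m})y\|^2+h|\hat m|\le hs+\|P_H\varepsilon\|^2 .\tag{A2}$$

If $j\in m_0\setminus\hat m$, then $\phi_j$ lies in $H$ and is orthogonal to $V_{\hat m}$. Hence $(\phi_j^Ty)^2\le hs+\|P_W\varepsilon\|^2+\psi(h)$. The claim follows from (2.1) and $|\phi_j^T\varepsilon|\le\|P_W\varepsilon\|$. □

**Proof of Lemma 2.2.** First suppose that $E\exp(x\varepsilon_1)\le\exp(vx^2/2)$ for all $x$, and that $\kappa=h/v\ge2$. Put $u=(1-1/\kappa)/2\ge1/4$. With an independent standard normal vector $\zeta$,

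$$E\exp(u\|\Pi_m\varepsilon\|^2/v)=E\exp\big(\sqrt{2u/v}\,\zeta^T\Pi_m\varepsilon\big)\le E\exp(u\|\Pi_m\zeta\|^2)\le\kappa^{|m|/2},$$

because $\Pi_m$ has rank at most $|m|$. Summing over $m$ and applying Jensen's inequality yields

$$E\psi(h)\le4vp\sqrt\kappa\,\exp\{-(\kappa-1)/2\}.\tag{A3}$$

With $v=1$ this settles the normal case.

In general, fix $\vartheta>0$. Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon_i'$ is the centred version of $\varepsilon_i1\{\varepsilon_i^2\le\vartheta h\}$. Then $|\varepsilon_i'|\le L=2\sqrt{\vartheta h}$ and $\operatorname{Var}\varepsilon'_i\le1$. For large $h$, the quantity $\ln E\exp(x\varepsilon_i')$ is at most $Lx^2/2$ if $|x|L\le\ln L$, and at most $|x|L\le x^2L^2/\ln L$ otherwise. So (A3) applies to $\varepsilon'$ with $v=2L^2/\ln L$ and penalty $h/2$, for which $\kappa\sim(\ln h)/(32\vartheta)$.

Since $\|\Pi_m\varepsilon\|^2\le2\|\Pi_m\varepsilon'\|^2+2\|P\varepsilon''\|^2$, we obtain for large $h$

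$$E\psi(h)/p\le h^{2-1/(64\vartheta)}+2E[\varepsilon_1^2;\ \varepsilon_1^2>\vartheta h].$$

For small $\vartheta$ this tends to zero. Under tail index $r>2$, the last term is $O(T(h))$ by Karamata's theorem, and so is the first if $\vartheta$ is small enough. □

The lower bounds need two further lemmas. For a matrix $X$ and a vector $\nu$, define the gain at shift $a\in\mathbb R$ by

$$S_{X,\nu}(a)=\max_m\big\{\|\varepsilon\|^2-\operatorname{dist}(\varepsilon+a\nu,\operatorname{span}X_m)^2-h|m|\big\}.\tag{A4}$$

Here $m$ ranges over all sets of columns of $X$, and $\varepsilon$ is an error vector of the appropriate length.

**Lemma A.1** *Let $X$ have $n$ rows and at most $p-s$ columns, which are linearly independent. Suppose $\operatorname{dist}(\nu,\operatorname{span}X)^2>\lambda>0$, and put $S=S_{X,\nu}$. Let $W_0$ be an $(s-1)$-dimensional space orthogonal to $X$ and $\nu$. For each of the following events there are $G$ and $\mu$, not depending on $h$, with $\delta_n=0$, $|m_0|=s$ and $n\delta_n^*\ge\lambda$, such that the event implies underfitting:*

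*(a) $\sup_aS(a)-S(1)+\|P_{W_0}\varepsilon\|^2<hs$;*

*(b) $\sup_aS(a)-\max\{S(1),S(-1)\}+\|P_{W_0}\varepsilon\|^2<h\lfloor s/2\rfloor$, where $s\ge2$.*

**Proof.** The design consists of $X$, relevant columns $g_1,\dots,g_s$ spanning $W_0+\mathbb R\nu$, and further columns orthogonal to all of these. The further columns contribute a separate additive term to (1.2) and can be ignored. Let $\omega$ be large.

For (a), take $f_1,\dots,f_s$ spanning $W_0$ whose only linear relation is $\sum f_j=0$. Put $g_j=\omega f_j+\nu/s$ and $\mu=\sum g_j=\nu$.

For (b), split $\{1,\dots,s\}$ into sets $m_+$ and $m_-$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Let the only relation be $\sum_{m_+}f_j=\sum_{m_-}f_j$. Put $g_j=\omega f_j\pm\nu/|m_\pm|$ for $j\in m_\pm$, and $\mu=\frac12\sum g_j$. Then $\sum_{m_\pm}g_j=\mu\pm\nu$.

In both cases, $\mu$ is congruent to $\nu$ or $-\nu$ modulo the span of any $s-1$ of the $g_j$. This span converges to $W_0$ as $\omega\to\infty$. Hence $n\delta_n^*\to\operatorname{dist}(\nu,\operatorname{span}X)^2$, and a large $\omega$ gives $n\delta_n^*\ge\lambda$.

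Call $\|\varepsilon\|^2$ minus (1.2) the gain of a model. The largest gain in $M_0$ is $\|P_{W_0}\varepsilon\|^2+\sup_aS(a)-hs$. In (a), some model without any $g_j$ has gain $S(1)$. In (b), some model meeting $m_0$ exactly in $m_\pm$ has gain at least $S(\mp1)-h\lceil s/2\rceil$. □

The next lemma constructs one block.

**Lemma A.2** *Assume (2.3) or normal errors. There is a constant $a_0>0$ and, for large $n$, there are*

- *an integer $q\asymp1/\bar F(h)$ and numbers $g\asymp b\asymp T(h)/\bar F(h)$ with $1\le b\le h$,*
- *matrices $X_\eta$ with $q$ independent columns and at most $3q$ rows, and vectors $\theta_\eta$, for $0<\eta<1$,*
- *nonnegative random variables $B$, $D^0$ and $D(a)$, $a\in\mathbb R$, which are functions of the errors in these rows,*

*with the following properties. Limits in $\eta$ are taken as $\eta\to0$, for fixed $n$ and fixed errors.*

*(i) $S_{X_\eta,\theta_\eta}(a)\to B-D(a)$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$, and*

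$$\limsup_\eta\ \sup_{|a|\le a_0}S_{X_\eta,\theta_\eta}(a)\le B-D^0 .$$

*(ii) $D$ is even, and is the minimum of finitely many nonnegative polynomials of degree at most two, whose coefficients of $a^2$ are at most $Ch$. Moreover $D\le B+Ch$, and $D(a)\ge D^0$ for $|a|\le a_0$.*

*(iii) $ED(1)\le g$ and $P(D^0\ge20g)\ge1/2$. The variables $B/g$ are uniformly integrable in $n$.*

*(iv) With penalty $h-b/8$ in (A4), $\limsup_\eta\sup_aS_{X_\eta,\theta_\eta}(a)$ is bounded by a nonnegative variable of mean $O(b)$.*

*The constants depend only on $\alpha$, and are absolute in the normal case.*

**Proof.** 1. (*Scales*) Let $K$ be a large integer, to be fixed in step 6. Put $b=1$ in the normal case and $b=t$ under (2.3), where $t$ and $\tau$ are defined by

$$h=t+\tau,\qquad \tau=1+b/\sqrt K .$$

For $x\ge-1/4$ we then have

$$\frac{\bar F(t+xb)}{\bar F(t)}\to\gamma(x),\qquad\frac{T(t+xb)}{b\bar F(t)}\to\int_x^\infty\gamma ,\tag{A5}$$

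with $\gamma(x)=\exp(-x/2)$ or $\gamma(x)=(1+x)^{-\alpha}$, respectively. Here we use that the convergence in (2.3) is locally uniform, by monotonicity. Also $\bar F(t)\asymp\bar F(h)$ and $b\bar F(t)\asymp T(h)$.

2. (*Columns*) Take $K^2$ disjoint *cells* $I_1,\dots,I_{K^2}$, each consisting of $N=\lceil3/(2K\bar F(t))\rceil$ coordinates. Thus $K^2N\bar F(t)\to3K/2$. A *pattern* is a set $A\subseteq\{1,\dots,K^2\}$ with $|A|\ge K$. Its *slots* are the pairs $(A,l)$ with $l\in A$.

Choose vectors $w_*$ and $w_{A,l}$ spanning a space $\mathbb R^d$, subject only to the relations $\sum_{l\in A}w_{A,l}=w_*$, one for each pattern. Then

$$\sum_{A,l}x_{A,l}w_{A,l}=aw_*\iff x_{A,l}=x_A\text{ does not depend on }l,\text{ and }\sum_Ax_A=a.\tag{A6}$$

There is one column $j=(A,l,i,k)$ for each slot $(A,l)$, each $i\in I_l$ and each integer $k$ with $|k|\le K^2$. We say that it *sits on* $i$, and we put

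$$w_j=w_{A,l},\qquad v_j=(k/K)\sqrt t\,e_i\in\mathbb R^{K^2N}.$$

The number $q$ of columns is a constant multiple of $N$, and both $d$ and $K^2N$ are at most $q$. Let $(o_j)$ be a basis of $\mathbb R^q$. On $\mathbb R^d\times\mathbb R^{K^2N}\times\mathbb R^q$, define

$$\Sigma_\eta=\operatorname{diag}(\eta^{-d},\dots,\eta^{-1};\ 1,\dots,1;\ \eta,\dots,\eta^q).$$

The columns of $X_\eta$ are $\Sigma_\eta(w_j,v_j,o_j)$, and $\theta_\eta=\Sigma_\eta(w_*,0,0)$. Write the errors in the three factors as $(z',z,z'')$.

3. (*The limit $\eta\to0$*) Let $\mathcal U$ be the span of the $(w_j,v_j,o_j)$, $j\in m$, with or without the extra vector $(w_*,0,0)$. Let $k'$ be the dimension of its projection onto the first factor, and $k''$ that of its intersection with the third. Put

$$\mathcal L=\{v:(0,v,o)\in\mathcal U\text{ for some }o\}.$$

Then $k'+\dim\mathcal L+k''=\dim\mathcal U\le|m|+1$.

There are finitely many such $\mathcal U$. After generic changes of basis in the first and third factors, the two spaces just mentioned always project isomorphically onto their first $k'$ and $k''$ coordinates. Apply $\Sigma_\eta$ to an echelon basis of $\mathcal U$ and normalize each vector. This shows that

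$$\Sigma_\eta\mathcal U\to\mathbb R^{k'}\times\mathcal L\times\mathbb R^{k''},\tag{A7}$$

where $\mathbb R^k$ stands for the span of the first $k$ coordinate vectors.

Call $m$ *complete* if it has a column in every slot of some pattern. By (A6), this holds exactly when $w_*\in\operatorname{span}\{w_j:j\in m\}$. For complete $m$, take $\mathcal U$ without the extra vector. It contains a vector $(w_*,u_m,o)$ with $u_m\perp\mathcal L$. Summing one column from each slot of a pattern shows that $\|u_m\|^2\le K^4t$. By (A7), the term of $m$ in (A4) converges locally uniformly in $a$ to

$$\xi_m(a)=\sum_{i\le k'}z_i'^2+\sum_{i\le k''}z_i''^2+\max_{u\in au_m+\mathcal L}(2u^Tz-\|u\|^2)-h|m| .\tag{A8}$$

This is a polynomial in $a$ with quadratic term $-\|u_m\|^2a^2$. The admissible $u$ are precisely the vectors

$$u=\sum_{j\in m}c_jv_j\quad\text{with}\quad\sum_{j\in m}c_jw_j=aw_* .\tag{A9}$$

For incomplete $m$, the distance of $\theta_\eta$ from the span of its columns tends to infinity. Its term in (A4) therefore tends to $-\infty$, uniformly for $a$ bounded away from zero.

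For every $m$, the supremum of its term over $a$ is obtained by adding $\theta_\eta$ to the span without penalty. By (A7), this supremum converges to an expression of the form (A8), with $k'+k''\le|m|+1$ and with $u$ ranging over a subspace of $\operatorname{span}\{v_j:j\in m\}$. If $m$ is incomplete, that subspace is given by (A9) with $a=0$.

4. (*Deficits*) Put

$$R=\max_{0\le k\le d}\sum_{i\le k}(z_i'^2-\tau)+\max_{0\le k\le q}\sum_{i\le k}(z_i''^2-\tau),\qquad B=R+\tau+\sum_i(z_i^2-t)_+ .$$

Let $n_i$ be the number of columns of $m$ sitting on $i$. For a given $u$, each of the limiting expressions in step 3 is at most $B-\sum_id_i$, where

$$d_i=\begin{cases}(z_i^2-t)_+,&n_i=0,\\ (t-z_i^2)_++(z_i-u_i)^2+t(n_i-1),&n_i\ge1.\end{cases}\tag{A10}$$

Define $D(a)=B-\max\{\xi_m(a):m\text{ complete}\}$. Put $a_0=1/(2K)$, and let $D^0$ be the infimum of $\sum_id_i$ over all $m$ and all $u$ satisfying (A9) with $|a|\le a_0$.

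Now (i) follows from step 3. Reversing the signs of the integers $k$ in a model changes $u_m$ to $-u_m$ and preserves $k'$, $\mathcal L$ and $k''$, so $D$ is even. A pattern of size $K$ filled with columns having $k=0$ shows that $D\le B+Kh$. The rest of (ii) follows from (A8) and (A10). For (iv), replace $t$ by $t-b/8$ in $B$ and use (A5) together with the bound on $ER$ in step 6.

5. (*Small shifts have a large deficit*) In this step and the next, $n\to\infty$ for fixed $K$, and the constants in $O(\cdot)$ do not depend on $K$ unless stated otherwise.

Choose $x_0\in(0,1/4]$ with $\gamma(-x_0)\le10/9$. Call a cell *isolated* if one of its coordinates has $z_i^2>t+b/4$ and all the others have $z_i^2\le t-b/4$. By (A5) and Chebyshev's inequality for binomial variables, with probability $1-O(1/K)$ both of the following hold:

- at most $7K/4$ coordinates have $z_i^2>t-x_0b$;
- at least $K\gamma(1/4)$ cells are isolated.

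Work on this event, and let $(m,u)$ satisfy (A9) with $|a|\le a_0$. By (A10), $d_i\ge x_0b\,(n_i-1\{z_i^2>t-x_0b\})$. If $|m|\ge2K$, this gives $\sum d_i\ge x_0bK/4$.

If $|m|<2K$, at most one pattern has $x_A\ne0$ in (A6). Hence the coefficients in every slot sum to at most $a_0$ in absolute value. Consider an isolated cell with large coordinate $i$. If $n_i=0$, or if at least two columns sit in the cell, then the cell contributes at least $b/4$ to $\sum d_i$. Otherwise the single column is alone in its slot, so $|u_i|\le a_0K\sqrt t=\sqrt t/2$ and $d_i\ge t/4\ge b/4$.

Thus, for a constant $c_1>0$ independent of $K$,

$$P(D^0\ge c_1Kb)\ge1-O(1/K).\tag{A11}$$

6. (*The shift $a=1$ has a small deficit*) We first bound $ER$. By Kingman (1962), the supremum of a random walk whose steps have mean $-\kappa<0$ and variance $v$ has expectation at most $v/(2\kappa)$. In the normal case this gives $ER\le2\sqrt K$, and $R$ is stochastically dominated by a fixed integrable variable. Under (2.3), truncating the squared errors at $xt$ gives

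$$ER\le x\sqrt K+2qT(xt).$$

Divide by $b=t$, and let first $n$ and then $x$ tend to infinity. By (A5), $ER=o(b)$. In both cases $R/b$ is uniformly integrable. So is $B/b$, by (A5) and the inequality

$$\sum_i(z_i^2-t)_+\le xb\,\#\{i:z_i^2>t\}+\sum_i(z_i^2-t-xb)_+,\qquad x>0 .$$

Let $i(l)$ maximize $z_i^2$ in $I_l$, and let $Y$ be the $K$-th largest of the $z_{i(l)}^2$. Let $A$ consist of all $l$ with $z_{i(l)}^2>t$, or of the $K$ cells with the largest maxima if there are fewer than $K$ such $l$. Then $E|A|=O(K)$.

In each slot $(A,l)$, take the column sitting on $i(l)$ whose amplitude $(k/K)\sqrt t$ is closest to $z_{i(l)}$. If $z_{i(l)}^2>K^2t$, add a second column in the same slot and on the same coordinate; this permits $u_{i(l)}=z_{i(l)}$. The resulting model has $k'=|A|$, so (A8) gives

$$\begin{aligned}D(1)\le{}&R+\tau+\sum_{i\le|A|}(\tau-z_i'^2)+\sum_l\sum_{i\in I_l\setminus\{i(l)\}}(z_i^2-t)_++K(t-Y)_+\\&+\sum_{l\in A}(z_{i(l)}-u_{i(l)})^2+h\,\#\{i:z_i^2>K^2t\}.\end{aligned}\tag{A12}$$

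The first sum has mean $bE|A|/\sqrt K=O(b\sqrt K)$, by independence. A term of the double sum vanishes unless another coordinate of its cell has square exceeding $t$. The double sum therefore has mean at most $K^2N^2\bar F(t)T(t)=O(b)$.

The number of cells whose maximum exceeds $t$ is binomial with limiting mean $3K/2+O(1)$, so $P(Y\le t)=O(1/K)$. Under (2.3) this gives $KE(t-Y)_+=O(b)$. The second line of (A12) then has mean at most $tE|A|/K^2+hK^2N\bar F(K^2t)=O(b)$.

In the normal case, $\bar F(t-x)\ge\exp(x/2)\bar F(t)$ for $0\le x\le t$. Dividing the cells into $K$ groups of $K$ cells gives

$$P(Y\le t-x)\le K\exp\{-KN\bar F(t-x)\}\le K\exp\{-\exp(x/2)\}.$$

Together with $P(Y\le t)=O(1/K)$, this yields $KE(t-Y)_+=O(\ln K)$. Together with the normal upper tail, it also shows that $E\sum_{l\in A}(z_{i(l)}^2-t)^2$ is bounded in $n$. The amplitudes $\pm\sqrt t$ are available, so $(z_{i(l)}-u_{i(l)})^2\le(z_{i(l)}^2-t)^2/t$. Also $hK^2N\bar F(K^2t)\to0$. The mean of the second line of (A12) therefore tends to zero.

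In both cases $ED(1)=O(b\sqrt K)$. Put $g=c_1Kb/20$ and fix $K$ large. With (A11), this proves (iii). □

**Proof of Proposition 2.1.** 1. (*Tuning*) Let $a^*$ minimize $ED(a)+2ga$ over $a\ge0$. The minimum is at most $3g$, whereas $ED(a)\ge10g$ for $a\le a_0$. Hence $a_0<a^*\le3/2$. Put $\rho=g/a^*$, so that $\rho\asymp g$. For $a\ge0$, minimality gives

$$ED(a)+\rho a^2\ge ED(a^*)+\rho a^{*2}+\rho(a-a^*)^2,\qquad ED(a^*)+\rho a^{*2}\le3g.\tag{A13}$$

Take $J=\lfloor p/(8q)\rfloor$ copies of $X_\eta$ on disjoint sets of rows, and call the resulting matrix $X$. Then $J\asymp p\bar F(h)$ and $Jg\asymp pT(h)$. In both parts of the proposition, $Jg/h\to\infty$ and hence $J\to\infty$. Since $s\le p/h$, there is room for all the rows and columns needed.

Let $\nu$ equal $\theta_\eta$ on each block, $\sqrt{J\rho}$ in one further row, and zero elsewhere. Denote the error in that row by $Z$. Then $\operatorname{dist}(\nu,\operatorname{span}X)^2\ge J\rho$. Lemma A.1 will be applied to a multiple $a\nu$ with $|a|\ge a_0/2$. This gives $n\delta_n^*\ge cpT(h)$, as required.

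The function $S=S_{X,\nu}$ is the sum of the $J$ block gains and $Z^2-(Z+a\sqrt{J\rho})^2$. Index the independent blocks by $k$, and put

$$Q(a)=\sum_{k\le J}D_k(a)+(a\sqrt{J\rho}-|Z|)^2,\qquad a\ge0 .$$

A block gain never exceeds the squared norm of the errors in that block. For fixed errors, only a compact range of $a$ therefore matters as $\eta\to0$. By Lemma A.2(i), whenever $a_1\ne0$ and $a_1Z\le0$,

$$\limsup_\eta\Big\{\sup_aS(a)-S(a_1)\Big\}\le Q(|a_1|)-\min\Big\{\inf_{a\ge0}Q(a),\ \sum_kD_k^0\Big\}.\tag{A14}$$

2. (*Small shifts are not competitive*) Split $D(a^*)$ into $\min\{D(a^*),Ch\}$ and a remainder that is at most $B$. The first part has second moment $O(hg)$, and $Jg/h\to\infty$. The remainder, divided by $g$, is uniformly integrable. The weak law of large numbers and (A13) give $Q(a^*)\le3Jg+o_P(Jg)$. With Lemma A.2(iii) we conclude that

$$P\Big(Q(a^*)\le4Jg<\sum_kD_k^0\Big)\to1 .\tag{A15}$$

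3. (*The shift $a^*$ is nearly optimal*) By Lemma A.2(ii), $\sqrt D$ is Lipschitz with constant $\sqrt{Ch}$. The right derivative thus satisfies $D'^2\le ChD$, and

$$ED(a)\le\min\{6g+Ch(a-a^*)^2,\ Ch\}\le6g+Ch|a-a^*| .$$

Define

$$\chi(a)=\sum_k\{D_k'(a)-ED'(a)\}-2\sqrt{J\rho}\,|Z| .$$

Then $E\chi(a)^2\le CJh(g+h|a-a^*|)$, and by (A13),

$$Q(a)-Q(a^*)\ge J\rho(a-a^*)^2+\int_{a^*}^a\chi .$$

For $x>0$, define $\ell>0$ by $J\rho\ell^2=hx$, and put

$$\Gamma^2=\int_0^\infty\chi(a)^2(\ell+|a-a^*|)^{-3}\,da .$$

The Cauchy–Schwarz inequality gives $|\int_{a^*}^a\chi|\le\Gamma\{\ell^2+(a-a^*)^2\}$. Also $E\Gamma^2\le CJh(g/\ell^2+h/\ell)$. Applying Markov's inequality to the event $\Gamma>J\rho/2$, we find that

$$Q(a)-Q(a^*)\ge\tfrac12J\rho\{(a-a^*)^2-\ell^2\}\quad\text{for all }a\ge0,\tag{A16}$$

except on an event of probability at most

$$C/x+C(h/g)^{3/2}(Jx)^{-1/2}.\tag{A17}$$

4. (*Part (i)*) Take $x=s/4$. Then (A17) tends to zero, because $g\asymp h$ under (2.3), while $g\asymp1$ and $h^3=O(J)$ in the normal case. By (A14)–(A16), with probability tending to one,

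$$\limsup_\eta\Big\{\sup_aS(a)-\max_\pm S(\pm a^*)\Big\}\le hs/8 .$$

By Fatou's lemma we can choose a nonrandom $\eta=\eta_n$ so small that the difference is at most $hs/7$ with probability tending to one. Since $E\|P_{W_0}\varepsilon\|^2=s-1=o(hs)$, Lemma A.1(b), applied to $a^*\nu$, proves the first claim.

Now regard $\sup_aS(a)$ and $\max_\pm S(\pm a^*)$ as functions of the penalty. Both are convex and nonincreasing, and the first dominates the second. For sufficiently small $\eta_n$, the first is at most $O_P(Jb)$ at $h-b/8$, by Lemma A.2(iv). The second is at least $-O_P(Jb)$ at $h$, by (A15). Both functions therefore have Lipschitz constant $O_P(J)$ on $[h-b/16,\infty)$.

Condition (2.4) gives $J|\hat h-h|=o_P(hs)$. Since $hs=O(Jb)$, it also gives $|\hat h-h|=o_P(b)$. So the event in Lemma A.1(b) still has probability tending to one at the penalty $\hat h$.

5. (*Part (ii)*) Take a constant $x$ so large that (A17) is eventually below $1/2$. Here $\rho\asymp h$, so $\ell=O(J^{-1/2})$. On the event (A16), the smallest minimizer $\hat a$ of $Q$ lies within $\ell$ of $a^*$, and it is positive for large $n$.

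The function $Q$ is a minimum of quadratics with leading coefficients at most $CJh$. A quadratic active at $\hat a$ is itself minimized there, so $Q(a)\le Q(\hat a)+CJh(a-\hat a)^2$.

Cover $[a^*-\ell,a^*+\ell]$ by a bounded number of intervals of length $(8CJ)^{-1/2}$. Some interval contains $\hat a$, jointly with a specified sign of $Z$, with probability bounded away from zero. Let $a_1$ be its midpoint, given the opposite sign. By (A14) and (A15), for small $\eta_n$ the probability of $\sup_aS(a)-S(a_1)\le h/4$ stays bounded away from zero. Since $\|P_{W_0}\varepsilon\|^2=o_P(h)$, Lemma A.1(a), applied to $a_1\nu$, finishes the proof. □

**Proof of Theorem 2.1.** (i) Lemma 2.2 gives $\psi(h)=o_P(p)=o_P(\lambda)$, and we have $\|P_W\varepsilon\|^2=O_P(s)=o_P(\lambda)$. Both statements are uniform in $G$ and $\mu$. Now apply Lemma 2.1.

(ii) Use Lemma A.1(a) with an empty $X$ and $\nu=\sqrt{\lambda+1}\,e_1$. Underfitting occurs whenever

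$$(\sqrt{\lambda+1}+\varepsilon_1)^2+\|P_{W_0}\varepsilon\|^2<hs .\tag{A18}$$

This event has probability tending to one along any subsequence on which $\limsup\lambda/(hs)<1$.

(iii) Pass to a subsequence on which $\lambda/p\to0$ and $s$ is either constant or tends to infinity. By (ii) we may assume $\lambda\ge hs/2$. Put $\omega_k=2^{-k^2}$. Choose a further subsequence, indexed by $k$, with $h_1\ge1$, $h_k\ge h_{k-1}/\omega_k$ and $\lambda_k/p_k\le\omega_k/k$.

Let $P(U>x)=x^{-3}$ for $x\ge1$. For each $k$, let $\varepsilon_1^2$ equal $h_kU/4$ with probability $\omega_k/h_k$. These components have total mass below one, and they contribute $\frac38\sum\omega_k<1$ to $E\varepsilon_1^2$. Put the remaining mass at the point that makes $E\varepsilon_1^2=1$, and give $\varepsilon_1$ an independent symmetric sign.

For $x\ge1/4$, the $k$-th component contributes $(\omega_k/h_k)(4x)^{-3}$ to $\bar F(xh_k)$ and $\omega_k/(128x^2)$ to $T(xh_k)$. Relative to these amounts, the earlier components contribute $O(\omega_k)$, and the later ones contribute $O(\sum_{j>k}\omega_j/\omega_k)=o(1)$. The atom eventually contributes nothing. Hence (2.3) holds along the subsequence with $\alpha=3$, and $T(h_k)\asymp\omega_k$.

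It follows that $p_kT(h_k)/\lambda_k\to\infty$, and so $p_kT(h_k)/(h_ks_k)\to\infty$. Proposition 2.1 gives both assertions. □

**Proof of Theorems 2.2 and 2.3.** By Lemma 2.1, underfitting implies

$$\lambda\le2hs+2\psi(h)+8\|P_W\varepsilon\|^2 .$$

Markov's inequality and Lemma 2.2 give part (i) of both theorems.

Let $s\to\infty$ and $\lambda\le c\Lambda$ with small $c$. Along indices with $pT(h)<hs$, we have $\lambda\le hs/2$ and use (A18). Along the other indices we use Proposition 2.1(i). This proves Theorems 2.2(iii) and 2.3(ii).

For Theorem 2.2(ii), suppose that $\pi_n\to0$ along a subsequence. By what was just proved, we may assume that $s$ is constant on it. If $pT(h)/h$ is bounded there, then $\lambda=o(h)$ and (A18) gives a contradiction. Otherwise Proposition 2.1(ii) gives one along a further subsequence. □

**Proof of Theorem 3.1.** The $GC_p$ minimizer minimizes (1.2) with $\hat h=h\hat\sigma^2$. By $\ln x\le x-1$, the GIC minimizer $\hat m$ minimizes (1.2) with $\hat h=h\,RSS(\hat m)$ whenever $RSS(m_1)>0$.

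The errors have a finite fourth moment and $\delta_n=0$, so $\hat\sigma^2=1+O_P(n^{-1/2})$. For GIC, comparison with $m_1$ and $m_0$ gives

$$\|\varepsilon\|^2-\|P\varepsilon\|^2\le nRSS(\hat m)\le\|\varepsilon\|^2\exp(hs/n).\tag{A19}$$

Thus, for both criteria and uniformly in $G$ and $\mu$,

$$\hat h/h-1=O_P\big(n^{-1/2}+(p+hs)/n\big)=o_P(1).\tag{A20}$$

The claim for $\lambda\le hs/2$ now follows from (A18).

With probability tending to one we have $h/2\le\hat h\le2h$. In case (ii) we also have $\hat h\ge h-1$, by the left side of (A19) and $hp=o(n)$. Since $\psi$ is nonincreasing, Lemmas 2.1 and 2.2 give the sufficient conditions.

For the remaining lower bounds we may assume $pT(h)\ge hs$, and it is enough to check (2.4). In case (i), (A20) is $O_P(n^{-1/2})$ and $p\bar F(h)=o(\sqrt n)$, so (2.4) holds.

In case (ii), $p\bar F(h)\asymp pT(h)\asymp p/\sqrt{nh}=o(\sqrt n\,h^{-3/2})$, and $pT(h)\ge h^3$ for large $n$. This settles $GC_p$. For GIC, combine (A2) at the penalty $\hat h\ge h-1$ with

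$$\|P_H\varepsilon\|^2\le\|P_W\varepsilon\|^2+\psi(h-2)+(h-2)|\hat m| .$$

This gives $|\hat m|\le\hat hs+\|P_W\varepsilon\|^2+\psi(h-2)=O_P(hpT(h))$, and then $\|P_H\varepsilon\|^2=O_P(h^2pT(h))$. By (A1), we may replace $P$ by $P_H$ in (A19). Hence

$$\hat h/h-1=O_P\big(n^{-1/2}+h^2pT(h)/n\big).$$

The product of this with $p\bar F(h)$ is $o_P(1)$, which proves (2.4). □
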